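# How Network Structure Determines Decision Robustness: A Trichotomy for Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Same-decision feature selection looks for a cheap set of features that preserves the decisions of a Bayesian network classifier. Existing algorithms optimize robustness one network at a time. We ask how much robustness the structure of a network guarantees, whatever its parameters and threshold. For latent tree classifiers, we show that there are exactly three possibilities. When a fraction $\delta$ of the feature cost must be saved, the worst-case disagreement with the full classifier is of order $\delta^{1/2}$, of order $\delta^{1/3}$ up to logarithms, or equal to $1/2$. Two graph parameters determine the case. The exponent drops at the second hidden layer and then stays at $1/3$ for every bounded depth. The same three cases govern how often a decision is reversed as features arrive. The upper bounds extend to general Bayesian networks of bounded treedepth, and are attained by a selection rule that reads neither the parameters nor the threshold.

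## 1 Introduction

When features are costly, a classifier must often act before all of them are known. The same-decision probability (SDP) measures the chance that the missing features would leave its decision intact [Choi *et al.*, 2012]. Chen *et al.* [2015] turned its expectation into a selection criterion, which they optimized on Naive Bayes networks. Choi *et al.* [2017] did so on general networks, and observed that the achievable robustness varies with the threshold. Choi and Van den Broeck [2018] also let the reduced classifier adjust its decision rule.

These methods search for the best subset, but do not tell us when a good subset exists. Information theory does not answer this either. It bounds the movement of the posterior, and an arbitrarily small movement can cross a threshold.

The closest answers come from the analysis of Boolean functions. Naive Bayes decisions are halfspaces, and resampling a fraction $\delta$ of the inputs changes a halfspace with probability $O(\sqrt\delta)$ [Peres, 2004], under any product distribution [Blais *et al.*, 2010]. Related bounds hold for intersections of halfspaces [Kane, 2014] and for low-degree polynomial threshold functions [OpenAI, 2026]. Hidden variables take us outside these classes and make the features dependent. One hidden variable with three states already expresses any intersection of two halfspaces, whose threshold degree can be linear [Sherstov, 2013].

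Our first contribution is a square-root law for networks whose features are independent given one variable with $K$ states. Saving a fraction $\delta$ of the cost requires disagreement only $O(K^{3/2}\sqrt\delta)$. This extends Peres's theorem to signs of sums of exponentials.

Our second and main contribution is a cube-root law for networks of bounded depth, with any number of hidden variables. One might expect each layer to worsen the exponent. We show that it remains $1/3$.

Third, we give lower bounds with matching exponents, and thereby classify all families of latent trees. The classification covers both budgeted selection and the expected SDP of sequential observations. No result assumes a margin around the threshold or a lower bound on the parameters.

## 2 Guaranteed Decision Robustness

Uppercase letters denote variables, lowercase letters their values, and bold letters sets. All network variables have finite domains. We write $[\cdot]$ for an indicator. The letter $C$ denotes absolute constants, and $C_K$ denotes constants depending only on $K$.

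### 2.1 Motivation and Intuition

Suppose $n$ committee members cast independent fair votes, and one ballot is lost. Under majority rule, it matters with probability about $n^{-1/2}$. Now split the committee into $m$ panels of even size about $m^2$, and escalate the case if some panel is tied. The lost ballot matters with probability about $1/m\approx n^{-1/3}$. Finally, if the outcome is the parity of the votes, the ballot always matters.

These rules can be implemented with one, two, and unboundedly many hidden layers. We will show that they are essentially the worst cases.

The way we decide from the retained features needs some care. Consider a Naive Bayes network with a uniform prior and $n$ alarms. Each rings with probability $\eta$ under $d$, and never otherwise. Set the threshold to the posterior after $n-1$ silent alarms. With probability at least $1-n\eta$ all alarms are silent, in which case the full decision is negative and every proper subset decides positive. So even Naive Bayes guarantees nothing if we simply reuse the threshold. Here, however, the SDP is near zero, which tells us to reverse the decision. Our measure for budgeted selection allows this correction. Our sequential measure uses the original threshold throughout.

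### 2.2 Problem Statement

Let $D$ be a binary decision variable, $\mathbf F$ the features, and $T$ a threshold. The decision at $\mathbf y$ is $[\Pr(d\mid\mathbf y)\ge T]$. We write $\mathrm{SDP}(\mathbf X\mid\mathbf y)$ for the probability that further observing $\mathbf X$ preserves it, and $\mathrm{SDP}(\mathbf X\mid\mathbf Y)$ for the expectation over $\mathbf y$.

**Definition 1.** *Let $\mathbf X\subseteq\mathbf F$ and $\mathbf Y=\mathbf F\setminus\mathbf X$. The* risk *of discarding $\mathbf X$ is*
$$R(\mathbf X)=\sum_{\mathbf y}\Pr(\mathbf y)\min\{\mathrm{SDP}(\mathbf X\mid\mathbf y),\,1-\mathrm{SDP}(\mathbf X\mid\mathbf y)\}.$$

This is the least probability with which a rule based on $\mathbf Y$ disagrees with the full classifier, so it is monotone in $\mathbf X$. It is one minus the maximum potential agreement of Choi and Van den Broeck [2018]. Sampling $\mathbf x$ from $\Pr(\mathbf X\mid\mathbf y)$ and classifying $\mathbf{xy}$ gives disagreement at most $2R(\mathbf X)$, without computing any SDP.

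**Definition 2.** *Let $F_1,\dots,F_n$ be a uniformly random ordering of a set of $n$ features. The* reversal number *of the set is the expected number of changes of decision,*
$$\mathbb E\sum_{t=1}^n\bigl(1-\mathrm{SDP}(F_t\mid F_1,\dots,F_{t-1})\bigr).$$

**Definition 3.** *A* latent tree *is a Bayesian network on a rooted tree whose leaves are features and whose internal nodes are hidden, with at most $K$ states each. The variable $D$ depends on it only through the root $H$. The* depth *is the largest number of hidden nodes on a root-to-leaf path. The* spread *is the largest $s$ for which there are $s$ hidden nodes, none an ancestor of another, with at least $s$ children each.*

These include hierarchical Naive Bayes classifiers [Zhang *et al.*, 2004]. Feature domains may be arbitrarily large.

Let $\mathcal T$ be an infinite family of nonisomorphic trees. We assume that each hidden node in these trees has at least two children, as other hidden nodes can be summed out. Consider all classifiers on trees in $\mathcal T$, and all positive costs with $c(\mathbf F)=1$ and $c(F)\le\delta$ for every feature. The last condition prevents one decisive feature from carrying all the cost. Define
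$$\rho(\delta)=\sup\ \min_{\mathbf X:\ c(\mathbf X)\ge\delta}R(\mathbf X).$$
Thus $1-\rho(\delta)$ is the agreement guaranteed at budget $1-\delta$. Let $W(n)$ be the supremum of the reversal number over the same classifiers and all sets of at most $n$ features.

**Theorem 1 (trichotomy).** *Fix $K\ge4$ and $\mathcal T$. The following hold as $\delta\to0$ and $n\to\infty$.*

1. *If depth and spread are bounded, then $\rho(\delta)=\Theta(\delta^{1/2})$ and $W(n)=\Theta(n^{1/2})$.*
2. *If depth is at most $h$ and spread is unbounded, then*
$$\Omega(\delta^{1/3})\le\rho(\delta)\le O\bigl(\delta^{1/3}\log^h(1/\delta)\bigr),\qquad \Omega(n^{2/3})\le W(n)\le O\bigl(n^{2/3}\log^{h+1}n\bigr).$$
3. *If depth is unbounded, then $\rho(\delta)=1/2$ and $W(n)=n$.*

Sections 3–5 develop the upper bounds, and Section 6 completes the proof. The lemmas are proved in the appendix.

## 3 Potentials for Threshold Decisions

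### 3.1 Encoding as a Sum of Vectors

Let $P_j$ be the distribution of the features when the root is set to state $j$. A *linear decision* is a function
$$f(\mathbf x)=\Bigl[\sum_{j}a_jP_j(\mathbf x)\ge0\Bigr],\qquad a\in\mathbb R^K.$$
The classifier is the case $a_j=\Pr(H=j)(\Pr(d\mid H=j)-T)$. We prove our bounds for arbitrary $a$ and an arbitrary root prior, with $R(\mathbf X)$ the least error in predicting $f$ without $\mathbf X$. This also covers a classifier applied to data from a different model on the same tree: take the disjoint union of the two models' states at every node.

Suppose the features form groups $X_1,\dots,X_m$ that are independent given $H$. Each $P_j$ is then a product of nonnegative factors. In the formula for $f$, first increase every $a_j$ slightly to remove ties, and then replace zero factors by sufficiently small positive numbers. This preserves $f$ wherever some product is positive. The distribution itself is left unchanged. Taking logarithms of the factors, we may assume
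$$f(\mathbf x)=\varphi\Bigl(\sum_i z_i(x_i)\Bigr),\qquad \varphi(u)=\Bigl[\sum_j a_je^{u_j}\ge0\Bigr],\qquad z_i(x_i)\in\mathbb R^K.\tag{1}$$

### 3.2 An Exchange Inequality

We will charge each change of decision to a drop in a potential function. A class $\mathcal N$ of bounded functions on $\mathbb R^K$ has *complexity* at most $\Gamma$ if, for all $m$, all $N_1,\dots,N_m\in\mathcal N$ and all $b\in\mathbb R^m$,
$$\mathbb E\sup_u\sum_i\sigma_ib_iN_i(u)\le\Gamma\|b\|_2,$$
where the $\sigma_i$ are independent uniform signs.

In Lemmas 1–4, $Z_1,\dots,Z_m$ are independent, finitely supported vectors in $\mathbb R^K$ with laws $\mu_i$. We put $U=\sum_iZ_i$ and $U_i=U-Z_i$.

A *matching* for $Z_i$ is a finite list of entries $e=(z_e,z'_e,N_e,\omega_e)$, with $N_e\in\mathcal N$ and $\omega_e\ge0$. We require that placing mass $\omega_e$ at each of $z_e$ and $z'_e$, for all entries, gives a measure at most $\mu_i$. The *gain* of an entry is
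$$\gamma_e=\mathbb E\bigl(N_e(U_i+z_e)-N_e(U_i+z'_e)\bigr).$$

**Lemma 1.** *Choose a matching for each $Z_i$, using a class of complexity at most $\Gamma$. Summing over the entries of all the matchings, $\sum_e\omega_e\gamma_e^2\le2\Gamma^2$.*

## 4 Robustness with One Hidden Variable

Along a line, a sum of $K$ exponentials changes sign at most $K-1$ times. A discrete form of the classical Budan–Fourier count turns this into a potential.

**Lemma 2.** *For each $\varphi$ as in (1), there is a class $\{N_w:w\in\mathbb R^K\}$ of complexity at most $\Gamma_0=CK^{3/2}$ such that, for all $u$ and $w$,*
$$N_w(u)-N_w(u+w)\ge[\varphi(u)\ne\varphi(u+w)].$$

**Lemma 3.** *Let $I_i$ be the probability that resampling $Z_i$ changes $\varphi(U)$. Then $\sum_iI_i^2\le4\Gamma_0^2$.*

Following Peres, split any collection of independent inputs randomly into $m$ groups and apply Lemma 3 to the groups. Resampling each input with probability $1/m$ then changes $\varphi$ with probability at most $2\Gamma_0/\sqrt m$. It remains to account for not knowing the hidden state.

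**Theorem 2 (square-root law).** *Suppose $X_1,\dots,X_m$ partition the features and are independent given a variable $H$ with $K$ states. For every linear decision,*
$$\sum_iR(X_i)^2\le CK^3.$$

*Proof.* Write $X_{-i}$ for the other groups, and let $J_i$ be the conditional mutual information $\mathrm I(H;X_i\mid X_{-i})$. Using fresh randomness, draw $X'_i$ from $\Pr(X_i\mid X_{-i})$ and $X''_i$ from $\Pr(X_i\mid H)$. The KL divergence of the law of $(H,X_{-i},X_i,X''_i)$ from that of $(H,X_{-i},X_i,X'_i)$ is $J_i$.

Since $f(X_{-i},X'_i)$ is a randomized predictor based on $X_{-i}$, Pinsker's inequality gives
$$R(X_i)\le\sum_j\Pr(H=j)\,I_i^{(j)}+\sqrt{J_i/2},$$
where $I_i^{(j)}$ is the quantity $I_i$ under $P_j$. By conditional independence, as in Krause and Guestrin [2005], $J_i\le\mathrm I(H;X_i\mid X_1,\dots,X_{i-1})$. The chain rule gives $\sum_iJ_i\le\ln K$. Lemma 3 and the triangle inequality now bound the Euclidean norm of the risks by $2\Gamma_0+\sqrt{(\ln K)/2}$. $\square$

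## 5 Robustness at Bounded Depth

### 5.1 The Cube-Root Law

Theorem 2 is poorly suited to recursion. Given the features outside a subtree, the decision is often almost settled, and we need a bound that benefits from this. Put
$$V=\min\{\Pr(f=0),\Pr(f=1)\}.$$
A tied panel of size $w$ has $V\approx w^{-1/2}$, and each of its $w$ votes has risk about $w^{-1/2}$. The sum of squared risks is therefore not small, but the sum of cubed risks is about $V$. We show that nearly this inequality holds at every bounded depth.

The first step is to set aside a few outlying values, after which even an adversary can rarely change the decision through one group.

**Lemma 4.** *There is $\Lambda=\Lambda(K)\ge1$ with the following property. For every $\varphi$ as in (1) and every $\beta\in(0,1)$, there are finite sets $Q_i\subset\mathbb R^K$, called* cores*, such that*
$$\sum_i\Pr(Z_i\notin Q_i)\le\Lambda/\beta^2$$
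*and, for each $i$, the function $\varphi$ is nonconstant on $U_i+Q_i$ with probability at most $\beta$.*

In the setting of Theorem 2, define the random variable
$$V_i=\min\{\Pr(f=0\mid X_{-i}),\Pr(f=1\mid X_{-i})\}.$$
Let $t_i(\alpha)=\max\{t:\Pr(V_i\ge t)\ge\alpha\}$ be its upper $\alpha$-quantile. Charging changes of decision to outliers gives the following.

**Lemma 5.** *For every $\alpha\in(0,1)$,*
$$\sum_it_i(\alpha)\le C_K\min\{\alpha^{-2},\,V\alpha^{-3}\}.$$

**Theorem 3 (cube-root law).** *For every linear decision on a latent tree of depth at most $h$, and every $q\in(3,4]$,*
$$\Bigl(\sum_{F\in\mathbf F}R(F)^q\Bigr)^{1/q}\le\Bigl(\frac{C_K}{q-3}\Bigr)^hV^{1/q}.$$

*Proof.* Let $X_i$ consist of the features in the subtree of the $i$th child of the root. We have $\mathbb E\,V_i^{1/q}=\int_0^1t_i(\alpha)^{1/q}d\alpha$. Minkowski's inequality and Lemma 5 give
$$\Bigl(\sum_i\bigl(\mathbb E\,V_i^{1/q}\bigr)^q\Bigr)^{1/q}\le\int_0^1\Bigl(\sum_it_i(\alpha)\Bigr)^{1/q}d\alpha\le(C_KV)^{1/q}\frac{q}{q-3}\le\kappa V^{1/q},\tag{2}$$
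where $\kappa=C'_K/(q-3)\ge1$.

We prove the bound $\kappa^hV^{1/q}$ by induction on $h$. Suppose child $i$ is a hidden node $H_i$, and condition on $X_{-i}=x_{-i}$. Its subtree is a latent tree of depth at most $h-1$, with the same tables and a new root prior. The restriction of $f$ is a linear decision on this subtree, with coefficients
$$a'_k=\sum_ja_jP_j(x_{-i})\Pr(H_i=k\mid H=j).$$
By induction, the conditional risks of its features have $q$-norm at most $\kappa^{h-1}V_i^{1/q}$. Each $R(F)$ is the expectation of its conditional risk, so
$$\Bigl(\sum_{F\in X_i}R(F)^q\Bigr)^{1/q}\le\kappa^{h-1}\,\mathbb E\,V_i^{1/q}.$$
If child $i$ is a leaf, the same bound follows from $R(X_i)=\mathbb E\,V_i$. This also covers the base case $h=1$. Combining these bounds with (2) finishes the proof. $\square$

### 5.2 Feature Selection without Search

To apply Theorem 3, we bundle the features into blocks of cost about $\delta$ that respect the tree.

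---

**Algorithm 1** DISCARD-BLOCK

**Input:** a tree; $\delta\in(0,1)$; costs with $c(\mathbf F)=1$ and $c(F)\le\delta$

**Output:** a set of features of cost at least $\delta$

1. Call a hidden node *heavy* if the features below it cost at least $\delta$. Call all other nodes, including leaves, *light*.
2. At each heavy node, greedily group the subtrees of its light children into blocks of cost in $[\delta,2\delta)$, leaving a remainder of cost less than $\delta$.
3. **Return** the features of a uniformly random block.

---

**Proposition 1.** *On a tree of depth at most $h$, for all parameters and thresholds, the output of Algorithm 1 satisfies*
$$\mathbb E\,R(\mathbf X)\le\bigl(C_K\ln(e/\delta)\bigr)^h\,\delta^{1/3}.$$

*Proof.* Let $m$ be the number of blocks. A heavy node with no heavy child produces a block, and every heavy node is such a node or an ancestor of one. Hence there are at most $hm$ heavy nodes. Blocks and remainders partition the features, so $1\le2\delta m+h\delta m$.

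Replace each block by one leaf whose value lists the block's features. This gives a latent tree of depth at most $h$ with the same decision. By Theorem 3, the average risk of a block is at most
$$\bigl(C_K/(q-3)\bigr)^hm^{-1/q}\le\bigl(C_K/(q-3)\bigr)^h\bigl((h+2)\delta\bigr)^{1/q}.$$
Take $q=3+1/\ln(e/\delta)$, for which $\delta^{1/q}\le e^{1/9}\delta^{1/3}$, and enlarge $C_K$. $\square$

At depth two the logarithms can be removed. Each conditional risk in subtree $i$ is at most $V_i$, so Theorem 2 bounds the sum of their cubes by $CK^3V_i$. The integral in (2) is bounded at $q=3$ by the $\alpha^{-2}$ estimate of Lemma 5. Thus $\mathbb E\,R(\mathbf X)\le C_K\delta^{1/3}$.

**General Bayesian Networks.** A graph has *treedepth* at most $\tau$ if its vertices can be arranged in a rooted forest of $\tau$ levels so that every edge joins an ancestor to a descendant.

**Proposition 2.** *Suppose the moral graph of a Bayesian network has treedepth at most $\tau$, and each variable has at most $k$ values. Given any evidence, the joint distribution of $D$ and any set of features is that of a latent tree with depth at most $\tau+1$ and $K=2k^\tau$.*

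*Proof.* Take such a forest for the moral graph with $D$ removed, and put a copy of $D$ above its roots. Replace each variable $A$ by a hidden node recording $D$, $A$, and the ancestors of $A$ in the forest. The recorded variables separate the child subtrees of $A$ from one another and from the rest of the moral graph. The new nodes are therefore Markov on the tree, also after conditioning on evidence. Attach each feature as a leaf below its own hidden node, and delete subtrees that contain no features. $\square$

Proposition 1, and the reversal bound below, thus apply to all such networks.

## 6 Proof of the Trichotomy

### 6.1 Upper Bounds

**Budgeted Selection.** Case 2 is Proposition 1. For case 1, let the depth be at most $h$ and the spread at most $s$. Each level contains at most $s$ nodes with more than $s$ children. Let $H^\star$ be the joint state of all these nodes and the root. It has at most $K^{sh+1}$ values. Deleting these nodes leaves components with at most $w=s^h$ features each. Given $H^\star$, the components and $D$ are mutually independent, so the classifier is a linear decision with respect to $H^\star$.

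Greedily merge components into blocks of cost in $[\delta,(w+1)\delta)$, with a remainder of cost less than $\delta$. There are at least $1/((w+2)\delta)$ blocks. By Theorem 2, their average risk is $O(\sqrt\delta)$.

**Sequential Decisions.** Fix an instance $\mathbf x$ of the $n$ features with positive probability. Let $g(S)$ be the decision after observing $\mathbf x_S$. Let $\pi_i(p)$ be the probability that $g(S)\ne g(S\cup\{i\})$ when $S$ contains each other index independently with probability $p$. Generating the order by independent uniform arrival times, the expected number of reversals on $\mathbf x$ is
$$\int_0^1\sum_i\pi_i(p)\,dp.\tag{3}$$
We bound (3) for every $\mathbf x$. Write $\bar p=\min\{p,1-p\}$.

In case 1, color the features with $w$ colors so that no color repeats within a component. Fix a color, and condition on which features of the other colors are observed. As a function of the remaining independent bits, $g$ has the form (1), with each $Z_i$ taking at most two values. Match the two values with mass $\bar p$ and the potential of Lemma 2. By Lemma 1, the squared conditional pivotal probabilities sum to at most $2\Gamma_0^2/\bar p$. Applying Cauchy–Schwarz, averaging, and summing over colors gives $\sum_i\pi_i(p)\le w\Gamma_0\sqrt{2n/\bar p}$. Hence (3) is $O(\sqrt n)$.

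In case 2, we build an auxiliary model on the same tree. Give every hidden node a new state $*$, taken exactly when its parent is in state $*$. Put all of the root prior on $*$, and set $a_*=0$. Leaf $i$ now has values $0,1,2$. Under $*$ it equals $1$ with probability $p$, and $0$ otherwise. Under an old parent state $k$, it equals $0$ with probability $1/2$ and $1$ with probability $\Pr(x_i\mid k)/2$. Leaves outside the chosen $n$ are constant.

Under an old root state $j$, the indicator vector of $S$ has probability $2^{-n}P_j(\mathbf x_S)$. So the linear decision is $g(S)$, and leaf $i$ has risk $\bar p\,\pi_i(p)$. Theorem 3 with $q=3+1/\ln(en)$ and Hölder's inequality give
$$\sum_i\pi_i(p)\le\bigl(C_K\ln(en)\bigr)^hn^{2/3}/\bar p.$$
Using the trivial bound $n$ when $\bar p<1/n$, we see that (3) is $O(n^{2/3}\log^{h+1}n)$.

The upper bounds in case 3 are immediate.

### 6.2 Lower Bounds

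Each construction has $n$ *active* features, and all other features are constant. Hidden nodes copy their parent unless stated otherwise, and $T=1/2$. To bound $\rho$, take $n=\Theta(1/\delta)$ with $n\ge1/\delta$. Give the constant features, if any, total cost $\delta/2$, and divide the rest equally among the active ones. Every admissible $\mathbf X$ then contains an active feature.

**A Common Construction.** For cases 1 and 2, the root has states $*,+,-$, under which $d$ has probability $1/2,1,0$. State $*$ has prior $1/2$ and is passed to all hidden nodes. Its coefficient is zero, so the decision is $[\Pr(+)P_+\ge\Pr(-)P_-]$.

Active feature $i$ has a sign $\epsilon_i=\pm1$ and values $0,1,2$. When its parent is in state $\theta\in\{-1,0,1\}$, set
$$\Pr(0\mid\theta)=\tfrac12,\qquad\Pr(1\mid\theta)=\tfrac12\lambda^{\theta\epsilon_i-1},$$
where $\lambda>1$. Suppose all observed values are $0$ or $1$, and let $S$ be the set of features observed to be $1$. For a group of features sharing $\theta$, the likelihood is proportional to $\lambda^{\theta\Delta}$, where $\Delta$ is the sum of $\epsilon_i$ over the group's members in $S$. The decision is therefore a function $g(S)$. Define $\pi_i(p)$ from $g$ as before.

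If the active features are independent fair bits under $*$, then $R(F_i)\ge\pi_i(1/2)/4$. If instead they all equal $1$ under $*$, the reversal number is at least half of (3). It thus suffices to bound $\pi_i(p)$ from below for $p\in[1/4,3/4]$.

Our groups have equally many signs of each kind. For such a group of size $w$, with or without one member removed, the local central limit theorem shows that $\Delta=0$ and $\Delta=-1$ each have probability $\Theta(w^{-1/2})$, uniformly in this range of $p$.

**Case 1.** The family contains trees with arbitrarily many leaves. Use one group of $n$ active features. Let the root states $\pm$ act as $\theta=\pm1$, with equal priors and $\lambda=2$. Then $g(S)=[\Delta\ge0]$, so $\pi_i(p)=\Omega(n^{-1/2})$. Both lower bounds follow.

**Case 2.** We implement the tied panels, a variant of the tribes function [Ben-Or and Linial, 1985]. As the spread is unbounded, we can choose $m\ge2$ incomparable hidden nodes, with a group of $2m^2$ active features below each. Thus $n=2m^3$.

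Under root state $-$, each chosen node takes $\theta=\pm1$ with probability $1/2$ each. Under root state $+$, it takes $\theta=0$ with probability $1/2$, and $\theta=\pm1$ with probability $1/4$ each. Then
$$\frac{P_+}{P_-}=2^{-m}\prod_{k=1}^m\Bigl(1+\frac{2}{\lambda^{\Delta_k}+\lambda^{-\Delta_k}}\Bigr).$$
Take $\lambda=10m$. The product is at least $2$ if some $\Delta_k=0$, and at most $(1+2/\lambda)^m<3/2$ otherwise. With $\Pr(-)/\Pr(+)=\frac32\,2^{-m}$, we obtain $g(S)=[\text{some }\Delta_k=0]$.

Feature $i$ is pivotal when its group is tied without it and no other group is tied. This has probability
$$\Omega(1/m)\,\bigl(1-O(1/m)\bigr)^{m-1}=\Omega(n^{-1/3}).$$
Both lower bounds follow.

**Case 3.** Take a path of $n$ hidden nodes starting at the root. Let $B_1,\dots,B_n$ be independent bits, and put $S_t=B_t\oplus\dots\oplus B_n$ and $S_{n+1}=0$. Give node $t$ the state $(S_t,S_{t+1})$. This is a Markov chain with four states. Each node has a child off the path, through which we attach an active feature $F_t$ depending only on $B_t=S_t\oplus S_{t+1}$. Let $d$ be the event $S_1=0$.

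If the bits are fair and $F_t=B_t$, every active feature has risk $1/2$. Hence $\rho(\delta)=1/2$.

For reversals, give $(B_t,F_t)=(0,0),(0,1),(1,1)$ the probabilities $3\eta$, $\frac12-2\eta$, $\frac12-\eta$. The mean of $(-1)^{B_t}$ is positive a priori and negative given $F_t=1$. The product of the current means equals $2\Pr(d\mid\text{observations})-1$. With probability at least $1-3n\eta$, all features equal $1$ and every observation reverses the decision. Letting $\eta\to0$ gives $W(n)=n$. This proves Theorem 1. $\square$

## 7 Conclusion

We determined the exponents of guaranteed decision robustness for every family of latent trees. A guarantee exists exactly when the depth is bounded, and the spread decides whether its exponent is $1/2$ or $1/3$. Since all these networks are trees, tractable inference alone does not imply robustness.

Some quantitative questions remain. We do not know whether the logarithmic factors in case 2 are needed, apart from selection at depth two, where they are not. The constant $C_K$ in Theorem 3 is not explicit, and the factor $K^{3/2}$ in the square-root law may not be optimal.

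## A Proofs of the Lemmas

We use two published facts.

**Fact A** (Dudley's bound for VC classes; see Vershynin [2018], Sections 8.1 and 8.3). *If a family $\mathcal S$ of subsets of $\{1,\dots,m\}$ has VC dimension at most $v$, then $\mathbb E\sup_{S\in\mathcal S}\sum_{i\in S}\sigma_ib_i\le C\sqrt v\,\|b\|_2$.*

This is the entropy integral combined with the VC covering bound for the measure proportional to $b_i^2$.

**Fact B** [Wilkie, 1996; Laskowski, 1992; van den Dries, 1998]. *Fix a first-order formula over $(\mathbb R,+,\times,<,\exp)$, and consider the sets it defines as its parameters vary. This family has finite VC dimension. If the sets are subsets of $\mathbb R$, each is a union of a uniformly bounded number of points and intervals.*

Fox *et al.* [2023] previously used definability of this kind to study anticoncentration of sums of independent vectors.

**Proof of Lemma 1.** Generate the $Z_i$ independently as follows. Select entry $e$ of the $i$th matching with probability $2\omega_e$, and no entry with the remaining probability. Draw an independent sign $\sigma_i$.

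If $e$ was selected, let $Z_i$ be $z_e$ or $z'_e$ according as $\sigma_i$ is $1$ or $-1$, and put $b_i=\gamma_e$ and $N_i=N_e$. Otherwise draw $Z_i$ from the normalized unused part of $\mu_i$, put $b_i=0$, and let $N_i\in\mathcal N$ be arbitrary. Then $Z_i$ has law $\mu_i$.

Let $G=\sum_e\omega_e\gamma_e^2$. Since $U_i$ is independent of the choices made for $i$,
$$\mathbb E\sum_i\sigma_ib_iN_i(U)=G,\qquad\mathbb E\|b\|_2^2=2G.$$
Condition on the selected entries, and bound the sum by its supremum over all values $u$ of $U$. This gives $G\le\Gamma\,\mathbb E\|b\|_2\le\Gamma\sqrt{2G}$. $\square$

**Proof of Lemma 2.** Put $r_j=e^{w_j}$ and
$$y_k(u)=\sum_ja_je^{u_j}\prod_{l=1}^k(r_j-r_l),\qquad0\le k\le K.$$
Then $\varphi=[y_0\ge0]$, $y_K=0$, and
$$y_k(u+w)=r_{k+1}y_k(u)+y_{k+1}(u)\qquad(k<K).$$
Count zero as having positive sign. Let $N_w(u)$ be the number of adjacent pairs with different signs in $y_0(u),\dots,y_{K-1}(u)$.

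Pass from $u$ to $u+w$ by updating these entries from left to right. The last entry keeps its sign. Any other entry either keeps its sign or takes the sign of its right neighbor. In the latter event, one sign change disappears on its right and at most one appears on its left. So the count never increases, and it decreases if $y_0$ changes sign. This proves the inequality.

The function $N_w$ is a sum of $K-1$ indicators. Each is determined by the signs of two linear forms in the vector $(a_je^{u_j})_j$. Homogeneous halfspaces in $\mathbb R^K$ have VC dimension $K$. By Sauer's lemma, any $5K$ of these indicators take at most $(10e)^K<2^{5K}$ joint values as $u$ varies. Applying Fact A with $v=5K$ to each of the $K-1$ summands gives complexity $O(K^{3/2})$. $\square$

**Proof of Lemma 3.** For each ordered pair $(z,z')$ in the support of $\mu_i$, take an entry with mass $\mu_i(z)\mu_i(z')/2$ and potential $N_{z'-z}$. These entries form a matching. By Lemma 2, each gain is at least $\Pr(\varphi(U_i+z)\ne\varphi(U_i+z'))$. By Jensen's inequality, the $i$th matching contributes at least $I_i^2/2$ to the sum in Lemma 1. $\square$

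**Proof of Lemma 4.** We first construct potentials that detect a change anywhere in a finite set.

Given $w_1,\dots,w_K\in\mathbb R^K$ and $B\in\{\varphi^{-1}(0),\varphi^{-1}(1)\}$, let $B_0=B$ and $B_l=B_{l-1}+[-1,1]w_l$. Define
$$L(y)=\{s\in\mathbb R:y+sw_l\in B_{l-1}\},\qquad N_{B,l}(y)=\sum_{j=-1}^1\bigl|\partial L(y)\cap[j,\infty)\bigr|.$$
By Fact B, the boundary $\partial L(y)$ has at most $M=M(K)$ points. So $N_{B,l}$ is the sum of the $3M$ indicators $[\,|\partial L(y)\cap[j,\infty)|\ge t\,]$, with $1\le t\le M$. Each is defined by a fixed formula in $y$ and parameters encoding $a$, $w_1,\dots,w_K$, $B$ and $l$. By Facts A and B, the class of all these potentials has complexity at most some $\Gamma_1=\Gamma_1(K)$. Since $L(y+w_l)=L(y)-1$,
$$N_{B,l}(y)-N_{B,l}(y+w_l)=\bigl|\partial L(y)\cap[-1,2)\bigr|\ge0.\tag{4}$$

Let $Q\subset\mathbb R^K$ be finite, of affine dimension $k\ge1$. Choose $z_0,\dots,z_k\in Q$ spanning a simplex of maximum volume, as in the construction of barycentric spanners [Awerbuch and Kleinberg, 2004]. Put $w_l=z_l-z_0$ for $l\le k$. By Cramer's rule, $Q\subseteq z_0+\sum_{l\le k}[-1,1]w_l$.

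Suppose $\varphi$ is nonconstant on $u+Q$. Let $y=u+z_0$, and let $B$ be the level set of $\varphi$ that does not contain $y$. Then $y\in B_k\setminus B_0$, so $y\in B_l\setminus B_{l-1}$ for some $l$. The corresponding set $L(y)$ meets $[-1,1]$ and misses $0$, so it has a boundary point in $[-1,1]$. Together with (4), this shows that for all $u$,
$$[\varphi\text{ is nonconstant on }u+Q]\le\sum_B\sum_{l=1}^k\bigl(N_{B,l}(u+z_0)-N_{B,l}(u+z_l)\bigr).\tag{5}$$

Now fix $i$, and start with the measure $\nu=\mu_i$. Suppose $\varphi$ is nonconstant on $U_i+\operatorname{supp}\nu$ with probability greater than $\beta$. Taking expectations in (5) gives two distinct points of $\operatorname{supp}\nu$ and a potential with gain greater than $\beta/(2K)$. Add this entry to the matching, with mass equal to the smaller of the two $\nu$-masses. Subtract that mass from both points, and repeat. The law of $U_i$ stays fixed throughout.

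Each step shrinks the support, so the process stops. Let $Q_i$ be the final support, which may be empty. It has the second required property. Moreover, $\mu_i(Q_i^c)$ is at most the total mass removed. Lemma 1 gives
$$\sum_i\mu_i(Q_i^c)\le2\sum_e\omega_e\le\frac{16K^2\Gamma_1^2}{\beta^2}.\qquad\square$$

**Proof of Lemma 5.** Write $t_i=t_i(\alpha)$, and put $\beta=\alpha/8$ and $r=\Lambda/\beta^2$. For each state $j$, apply Lemma 4 under the product distribution $P_j$ to obtain cores $Q_i^j$. Call $X_i$ a *$j$-outlier* if $z_i(X_i)\notin Q_i^j$, and let $O^j$ be the number of $j$-outliers.

Let $o_i^{jl}$ be the probability under $P_l$ that $X_i$ is a $j$-outlier. Under $P_l$, the count $O^j$ is a sum of independent indicators. Its mean is $M_{jl}=\sum_io_i^{jl}$, and its variance is at most $M_{jl}$. Since $M_{jj}\le r$, Chebyshev's inequality gives $P_j(O^j>2r)\le1/r\le\beta$.

Let $G_i^j$ be the set of $x_{-i}$ that contain at most $2r$ $j$-outliers and for which $f(x_{-i},\cdot)$ is constant on the values that are not $j$-outliers. Then $P_j(G_i^j)\ge1-2\beta$, so
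$$\Pr(X_{-i}\in G_i^H)\ge1-\alpha/4.\tag{6}$$
Let $E_i^j$ be the event that $X_{-i}\in G_i^j$ and $X_i$ is a $j$-outlier. On this event $O^j\le2r+1\le3r$. Hence, pointwise,
$$\sum_i[E_i^j]\le3r\,[O^j\le3r].\tag{7}$$

*First bound.* Call $(j,l)$ *near* if $M_{jl}\le6r$, and *far* otherwise. For a far pair, Chebyshev's inequality gives $P_l(O^j\le3r)\le4/M_{jl}$. Thus (7) yields $\sum_iP_l(E_i^j)\le2$. Put $s_i=\sum_{(j,l)\text{ near}}o_i^{jl}$, so that $\sum_is_i\le6K^2r$.

If $x_{-i}\in G_i^j$, one of the two values of $f$ can occur only when $X_i$ is a $j$-outlier. So $V_i\le\Pr(E_i^j\mid x_{-i})$. Splitting by the value of $H$, on $\bigcup_jG_i^j$ we have
$$V_i\le s_i+\sum_{(j,l)\text{ far}}\Pr(H=l,\,E_i^j\mid X_{-i}).$$
By (6), with probability at least $\alpha/2$ both $V_i\ge t_i$ and $X_{-i}\in\bigcup_jG_i^j$. Integrating over that event gives
$$(t_i-s_i)\,\alpha/2\le\sum_{(j,l)\text{ far}}P_l(E_i^j).$$
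Summing over $i$, we get $\sum_it_i\le6K^2r+4K^2/\alpha\le C_K\alpha^{-2}$.

*Second bound.* If $V>\alpha/8$, this follows from the first bound. So assume $V\le\alpha/8$, and let $v$ be the value with $\Pr(f=v)=V$.

At most $2Kr$ indices $i$ have $o_i^{jj}>1/2$ for some $j$. For each of them, $\alpha t_i\le\mathbb E\,V_i\le V$. Together they contribute at most $2KrV/\alpha$ to $\sum_it_i$.

Consider any other $i$. Its cores are nonempty. Let $\tilde G_i^j$ be the part of $G_i^j$ on which the constant value of $f$ differs from $v$. Given $H=j$ and $x_{-i}\in G_i^j\setminus\tilde G_i^j$, we have $f=v$ with probability at least $1/2$. Therefore
$$\Pr(X_{-i}\in G_i^H\setminus\tilde G_i^H)\le2V\le\alpha/4.$$
Combined with (6), this shows that with probability at least $\alpha/2$ both $V_i\ge t_i$ and $X_{-i}\in\bigcup_j\tilde G_i^j$.

On $\tilde G_i^j$, the outcome $f=v$ requires $X_i$ to be a $j$-outlier, so $V_i\le\Pr(f=v,\,E_i^j\mid X_{-i})$. Hence
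$$t_i\,\alpha/2\le\sum_j\Pr(f=v,\,E_i^j).$$
By (7), the right side sums over $i$ to at most $3KrV$. Altogether, $\sum_it_i\le8KrV/\alpha\le C_KV\alpha^{-3}$. $\square$
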